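# One Codeword at a Time: A Short Proof of the Rate-Reward Trade-off in Finite Unichain MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The controller of a Markov decision process (MDP) can send a message to an observer of the states by varying its actions. For finite unichain MDPs, Wu, Chen and Gündüz (2025) expressed the capacity of this channel, with and without a constraint on the long-run average reward, as a maximum of one conditional mutual information. We give a short proof of both formulas directly from the definition of a code. It uses Fano's inequality and basic facts about finite Markov chains, and needs neither a multi-letter capacity formula nor dynamic programming. Codewords are chosen greedily, as in Feinstein's argument, so that the state-action frequencies of the code are bounded entrywise by a slightly inflated target. This bound enforces the reward constraint with no slack, even when the required reward is the largest possible. Periodic chains and transient states are allowed.

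## 1 Introduction

An agent's actions leave traces in its environment, and an observer can use those traces to learn a message. In an MDP, each action is then a channel input and the next state is the channel output. The same actions also earn rewards, so it is natural to ask how fast the agent can communicate while keeping its average reward at or above a level $V$.

Wu, Chen and Gündüz (2025) answered this question for finite unichain MDPs. The capacity is the maximum of $I(X;S^+|S)$, the information that the next state carries about the action given the current state, over the stationary state-action distributions with reward at least $V$. Their derivation starts from a multi-letter capacity formula (Gallager, 1968). It reduces history-dependent policies to Markov policies, and then reduces these to stationary policies through an existence theorem for average-reward problems with compact action sets. Finally, it changes variables and adds the reward constraint to the resulting optimization problem.

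In this paper, we bypass these reductions by working with the state-action frequencies of the code itself. When a code is used block after block, its frequencies are exactly stationary. Fano's inequality therefore gives the converse at once. In the other direction, we construct codes with nearly prescribed frequencies, and a short convexity argument takes care of the reward.

**Contributions.** The capacity formulas are known, and what we contribute is their proof. For finite unichain MDPs: (1) We prove the converse and the direct part without any earlier coding theorem or any theorem on optimal policies. (2) We obtain deterministic codes whose error probability vanishes uniformly over messages and initial states. (3) We show that these codes satisfy the reward constraint with no slack, by one argument valid for every feasible $V$.

## 2 Related Work

A channel whose state is its previous output is called a POST channel (Permuter et al., 2014). Without a reward constraint, the formula for its feedback capacity goes back to Chen and Berger (2005), who assumed strong forms of irreducibility and aperiodicity. Shemuel et al. (2022) proved it for connected channels, in which every state can be reached from every other. They used rate splitting and random coding, and also gave the convex formulation. Connectivity neither implies nor follows from the unichain property.

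Atay et al. (2025) gave a simplified derivation for strictly positive kernels. It takes the directed-information formula for feedback capacity as given, and removes the dependence on the initial state by a contraction argument. We need neither step, nor positivity. The theorems mentioned so far have no reward constraint. Chen and Gündüz (2026) preserve a given policy, and hence its reward, by using randomness shared with the receiver, and prove reliability for a fixed message set. Our codes have no shared randomness.

Most of our ingredients are classical. The greedy choice of codewords is due to Feinstein (1954), and the likelihood-ratio threshold analysis to Feinstein and to Shannon (1957). Tatikonda and Mitter (2009) applied Feinstein's lemma to general channels with feedback. Coding with decision rules is an idea of Shannon (1958), also used by Wu et al. (2025). Averaging over time in the converse appears in Shemuel et al. (2022) and Atay et al. (2025). Entrywise relative bounds on frequencies are familiar from robust typicality (Orlitsky and Roche, 2001). The step that we have not seen in these works is the use of such a bound to meet the reward constraint, in Appendix A.2.

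*Notations:* We write $s_i^j=(s_i,\dots,s_j)$ and $s^j=s_1^j$. Logarithms have base 2. For functions on $\mathcal S\times\mathcal X$, we put $\langle w,r\rangle=\sum_{s,x}w(s,x)r(s,x)$, and inequalities are entrywise.

## 3 Preliminaries and System Model

**Markov chains.** We use two textbook facts.

- *Ergodic theorem.* A finite Markov chain has a unique stationary distribution if and only if it has a single recurrent class, and that class is then the support of the distribution. In this case, from any initial distribution, the time average of any function of the state converges almost surely to its stationary mean. (See Norris, 1997, Sections 1.7 and 1.10, applied from the time the chain enters the recurrent class.)
- *Cesàro limits.* For any finite stochastic matrix $K$ and distribution $\alpha$, the averages $\frac1N\sum_{i<N}\alpha K^i$ converge to a stationary distribution of $K$ (Puterman, 1994, Appendix A).

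**Markov Decision Process (MDP).** The state set $\mathcal S$ and the action set $\mathcal X$ are finite. Action $x$ in state $s$ earns $r(s,x)$ and leads to state $s'$ with probability $T(s'|s,x)$. The initial distribution is $\alpha$. Throughout, the MDP is *unichain*: each stationary deterministic policy induces a chain with a single recurrent class.

The same then holds for each stationary randomized policy $\pi$. Indeed, two disjoint closed sets for $\pi$ would also be closed for a deterministic policy that picks its actions from the supports of $\pi$. We write $\rho_\pi$ for the stationary distribution of the chain induced by $\pi$.

**Integrated Control and Communication.** A code has a length $n$, a message set $\{1,\dots,2^k\}$ with $k\ge0$, and rate $k/n$.

**(a) Encoder:** To send $m$, the controller plays $x_t=\mathcal E_t(m,s^t)$ for $t=1,\dots,n$. Past actions are functions of the same arguments, so they need not be listed. The code is used repeatedly with independent uniform messages, each block starting in the state where the previous one ended. The long-run average expected reward is denoted by $G_{\mathcal E}$.

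**(b) Decoder:** The receiver estimates $m$ from $s^{n+1}$. The error probability $P_e$ is the maximum, over messages and initial states of the block, of the probability of a wrong estimate.

**(c) Capacity:** A rate $R$ is achievable at reward level $V$ if there are codes with $n\to\infty$, $k/n\ge R$, $P_e\to0$ and $G_{\mathcal E}\ge V$. The supremum of such rates is $C(V)$. Dropping the condition on $G_{\mathcal E}$ defines $C$.

The remark at the end of Section 4 covers the other usual conventions for the decoder and the error probability.

## 4 The Capacity-Reward Trade-off

This section states the two theorems and the two lemmas behind them. Their proofs are in Appendix A.

For any distribution $w$ on $\mathcal S\times\mathcal X$, let $(S,X)\sim w$ and $S^+\sim T(\cdot|S,X)$, and define

$$
I(w)=I(X;S^+|S)=\sum_{s,x,s'}w(s,x)\,T(s'|s,x)\log\frac{T(s'|s,x)\sum_{x'}w(s,x')}{\sum_{x'}T(s'|s,x')\,w(s,x')},
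$$

where terms of zero probability are omitted. The occupation measure of a stationary policy $\pi$ is $w_\pi(s,x)=\rho_\pi(s)\pi(x|s)$.

**Theorem 1** (Wu et al., 2025, Theorem 1). *For a finite unichain MDP, $C=\max_\pi I(w_\pi)$, where $\pi$ ranges over stationary randomized policies.*

To include the reward, let $\mathcal W$ be the polytope of distributions $w$ on $\mathcal S\times\mathcal X$ that satisfy

$$
\sum_x w(s,x)-\sum_{s',x'}w(s',x')\,T(s|s',x')=0\qquad\text{for all }s. \tag{1}
$$

Any distribution factors as $w(s,x)=\rho(s)\pi(x|s)$, and (1) says that $\rho$ is stationary under $\pi$. Hence $\mathcal W$ is exactly the set of the measures $w_\pi$. Put $V^*=\max_{w\in\mathcal W}\langle w,r\rangle$.

**Theorem 2** (Wu et al., 2025, Theorem 2). *For a finite unichain MDP, the function $I$ is concave, and for every $V\le V^*$,*

$$
C(V)=\max\{I(w):w\in\mathcal W,\ \langle w,r\rangle\ge V\}. \tag{2}
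$$

*For $V>V^*$, no code meets the reward constraint.*

A code also has an occupation measure. Consider one block with initial state $S_1\sim\nu$ and an independent uniform message, and set

$$
w_{\mathcal E,\nu}(s,x)=\frac1n\sum_{t=1}^n\Pr(S_t=s,X_t=x).
$$

For $w=w_{\mathcal E,\nu}$, the left side of (1) telescopes to

$$
\tfrac1n\big[\Pr(S_1=s)-\Pr(S_{n+1}=s)\big]. \tag{3}
$$

The initial states of successive blocks form a Markov chain. Let $K$ be its kernel and $\bar\nu$ its Cesàro limit from $\alpha$. Since $w_{\mathcal E,\nu}$ is linear in $\nu$, the long-run expected state-action frequencies of the code are $w_{\mathcal E}:=w_{\mathcal E,\bar\nu}$. Since $\bar\nu K=\bar\nu$, the expression (3) vanishes for $\nu=\bar\nu$. Thus

$$
w_{\mathcal E}\in\mathcal W,\qquad G_{\mathcal E}=\langle w_{\mathcal E},r\rangle. \tag{4}
$$

The first lemma bounds the rate of a code in terms of its occupation measure. The second constructs codes whose occupation measure is nearly a prescribed one.

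**Lemma 1.** *(i) $I$ is continuous, nonnegative and concave on the distributions on $\mathcal S\times\mathcal X$.*

*(ii) If a code has average error probability $\varepsilon$ when $S_1\sim\nu$, then $(1-\varepsilon)k\le1+nI(w_{\mathcal E,\nu})$.*

**Lemma 2.** *Let the MDP be finite and unichain, and let $v\in\mathcal W$, $R<I(v)$ and $\lambda>0$. There are codes of every sufficiently large length $n$, with rate at least $R$ and $P_e\to0$, such that for every $\alpha$,*

$$
w_{\mathcal E}\le(1+\lambda)\,v .
$$

**Remark.** The decoder in Lemma 2 reads only $s_2^n$, so the theorems still hold if the receiver does not see the first or the last state of a block. The converse uses only the error probability averaged over messages and successive blocks. Theorem 1 also holds if a single block is sent from a fixed initial distribution $\nu$, as in the proof of Wu et al. (2025). In that case (3) is at most $1/n$ in absolute value, so all limit points of $w_{\mathcal E,\nu}$ lie in $\mathcal W$, and Lemma 1 gives the same converse by compactness and continuity.

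## 5 Conclusion

For finite unichain MDPs, the capacity-reward trade-off follows from tracking the occupation measure of a code. This measure is always stationary and bounds the rate. It can also be kept below any stationary target inflated by a factor $1+\lambda$, at any rate below the information of that target. The construction is an existence proof and does not provide efficient encoding or decoding.

## Appendix A: Technical Proofs

### A.1 Proof of Theorem 1

By Lemma 1(ii) with $\nu=\bar\nu$, every code satisfies

$$
(1-P_e)\,\frac kn\le\frac1n+I(w_{\mathcal E}). \tag{5}
$$

Since $w_{\mathcal E}\in\mathcal W$, no rate above $\max_{\mathcal W}I$ is achievable. By Lemma 2, every smaller rate is achievable. Finally, $\mathcal W$ is the set of the measures $w_\pi$. ∎

### A.2 Proof of Theorem 2

Concavity is Lemma 1(i). By (4), a code with $G_{\mathcal E}\ge V$ has $w_{\mathcal E}$ feasible in (2). This is impossible for $V>V^*$. For $V\le V^*$, it shows together with (5) that $C(V)$ is at most the right side of (2).

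For the reverse inequality, let $w$ be feasible in (2) and let $R<I(w)$. Choose $w^*\in\mathcal W$ with $\langle w^*,r\rangle=V^*$, and put

$$
v=\frac{w+\lambda w^*}{1+\lambda}\in\mathcal W .
$$

By Lemma 1(i), $I(v)\ge I(w)/(1+\lambda)>R$ for a small enough $\lambda>0$. Lemma 2 then gives codes with rate at least $R$, vanishing error probability, and $w_{\mathcal E}\le w+\lambda w^*$. Consequently,

$$
z=\frac{w+\lambda w^*-w_{\mathcal E}}{\lambda}
$$

is nonnegative. It has total mass 1, and it satisfies the linear equations (1) because $w$, $w^*$ and $w_{\mathcal E}$ do. So $z\in\mathcal W$, and $\langle z,r\rangle\le\langle w^*,r\rangle$. Rearranging gives

$$
G_{\mathcal E}=\langle w_{\mathcal E},r\rangle\ge\langle w,r\rangle\ge V .
$$

Hence $R$ is achievable at reward level $V$. ∎

### A.3 Proof of Lemma 1

(i) Write $I(w)=H(S^+|S)-H(S^+|S,X)$. Both terms are continuous, and the second is linear in $w$. The first is concave: if $w$ is a mixture with label $J$, then $H(S^+|S)\ge H(S^+|S,J)$. Mutual information is nonnegative.

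(ii) Let $M$ be the message and $w_t$ the law of $(S_t,X_t)$. The message is independent of $S_1$, and Fano's inequality gives $H(M|S^{n+1})\le1+\varepsilon k$. Therefore

$$
\begin{aligned}
(1-\varepsilon)k-1\le I(M;S_2^{n+1}|S_1)
&=\sum_{t=1}^n\big[H(S_{t+1}|S^t)-H(S_{t+1}|S^t,M)\big]\\
&\le\sum_{t=1}^n\big[H(S_{t+1}|S_t)-H(S_{t+1}|S_t,X_t)\big]\\
&=\sum_{t=1}^nI(w_t)\le nI(w_{\mathcal E,\nu}).
\end{aligned}
$$

The second line holds because conditioning reduces entropy, and because $(M,S^t)$ determines $X_t$ and leaves $S_{t+1}$ with law $T(\cdot|S_t,X_t)$. The last step is (i). ∎

### A.4 Proof of Lemma 2

Write $v=w_\pi$, let $P(s'|s)=\sum_x\pi(x|s)T(s'|s,x)$, and fix $R'$ with $R<R'<I(v)$.

A *codeword* is a sequence $u=(u_1,\dots,u_n)$ of maps $\mathcal S\to\mathcal X$ with $\pi(u_t(s)|s)>0$ for all $t$ and $s$. Playing $u$ means taking the actions $x_t=u_t(s_t)$. For a trajectory $y=s^{n+1}$, define

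$$
L_u(y)=\prod_{t=2}^{n-1}\frac{T(s_{t+1}|s_t,u_t(s_t))}{P(s_{t+1}|s_t)},\qquad A_u=\{y:L_u(y)\ge2^{nR'}\}.
$$

A denominator can vanish only if its numerator does, and we set $0/0=0$.

**A random codeword.** Draw $S_1$ uniformly from $\mathcal S$, and draw all the entries $U_t(s)\sim\pi(\cdot|s)$, independently of each other and of $S_1$. Play $U$. Let $Y=S^{n+1}$, and let $F$ be the empirical distribution of the $n$ pairs $(S_t,X_t)$. Since $U_t$ is independent of the past, the states and actions are distributed exactly as under the policy $\pi$. This has two consequences.

First, $Y$ is a Markov chain with kernel $P$. For a *fixed* codeword $u$, each factor of $L_u(Y)$ therefore has conditional mean 1 given $S^t$. So $\mathbb E L_u(Y)=1$, and Markov's inequality gives

$$
\Pr(Y\in A_u)\le2^{-nR'}. \tag{6}
$$

Second, $(S_t,X_t,S_{t+1})$ is a Markov chain on the triples with $\pi(x|s)T(s'|s,x)>0$. Its only stationary distribution is $v(s,x)T(s'|s,x)$, because $\rho_\pi$ is unique. By the ergodic theorem, $\frac1n\log L_U(Y)\to I(v)$ and $F\to v$ in probability. Put $k=\max\{0,\lceil nR\rceil\}$, so that $2^k-1\le2^{nR+1}$. Since $R<R'<I(v)$ and $F$ is bounded,

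$$
\delta_n:=\Pr(Y\notin A_U)+(2^k-1)\,2^{-nR'}+\mathbb E\|F-v\|_1\longrightarrow0 .
$$

**Choosing the codewords.** Suppose that $u^1,\dots,u^{m-1}$ have been fixed, where $1\le m\le2^k$. Let $B_m=\bigcup_{j<m}A_{u^j}$ and

$$
Z_m=\mathbf 1\{Y\notin A_U\}+\mathbf 1\{Y\in B_m\}+\|F-v\|_1 .
$$

By (6) and the union bound, $\mathbb EZ_m\le\delta_n$. We can therefore choose a codeword $u^m$ with $\mathbb E[Z_m\mid U=u^m]\le\delta_n$. As $Z_m\ge0$, and $S_1$ is uniform and independent of $U$,

$$
\mathbb E[Z_m\mid U=u^m,\,S_1=s]\le\varepsilon_n:=|\mathcal S|\,\delta_n\qquad\text{for every }s. \tag{7}
$$

The encoder sends $m$ by playing $u^m$. The decoder returns the least $j$ with $y\in A_{u^j}$, or 1 if there is none. The conditioning in (7) describes exactly a block that starts in $s$ and carries $m$. An error in that block requires $Y\notin A_{u^m}$ or $Y\in B_m$, so $P_e\le\varepsilon_n\to0$.

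**The occupation measure.** The measure $w_{\mathcal E}$ is the expectation of $F$ in a block with a uniform message and $S_1\sim\bar\nu$. So (7) also gives $\|w_{\mathcal E}-v\|_1\le\varepsilon_n$, whatever $\alpha$ is. For large $n$, this yields $w_{\mathcal E}(s,x)\le(1+\lambda)v(s,x)$ wherever $v(s,x)>0$.

It remains to show that $w_{\mathcal E}$ vanishes wherever $v$ does. Let $\mathcal S_0$ be the support of $\rho_\pi$, which is closed under $P$. The code never plays an action with $\pi(x|s)=0$, and so it never leaves $\mathcal S_0$ once inside. A block that avoids $\mathcal S_0$ has $\|F-v\|_1=2$. Once $\varepsilon_n<2$, (7) therefore shows that a block enters $\mathcal S_0$ with positive probability from every initial state.

All states outside $\mathcal S_0$ are thus transient for $K$. Hence $\bar\nu$, and with it $w_{\mathcal E}$, puts no mass on them. So $w_{\mathcal E}(s,x)=0$ whenever $\rho_\pi(s)\pi(x|s)=0$. ∎
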